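# PeakPredict: When Predictions Pay for Themselves in the Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

In the server time cost model of Shahout and Mitzenmacher, job size predictions are computed on the server that processes the jobs. We ask whether such predictions can improve the response time *tail* of a light-tailed M/G/1 queue. SkipPredict, DelayPredict, and every other policy that chooses its predictions with bounded lookahead do no better than the best policy without predictions. We introduce *PeakPredict*, which uses the arrival times of waiting jobs to locate the peak of a busy period, and makes one burst of predictions there.

For arbitrary noisy predictors, we characterize the optimal tail constant over all policies and show that PeakPredict approaches it. We then give a necessary and sufficient condition, involving a single job, for predictions to lower this constant. In an M/M/1 queue with mean job size 1 and load $\rho$, exact predictions that take time $c$ can beat FCFS if and only if
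$$c<-\frac{1}{1-\rho}\ln\left(1-(1-\rho)\rho^{1/(1-\rho)}\right).$$
Finally, for exact predictions of small cost $c$, the optimal constant exceeds the one for free information by $\Theta(c\log(1/c))$.

## 1 Introduction

Learned estimates of job sizes let a scheduler favor short jobs without knowing true service times [11, 12]. Shahout and Mitzenmacher [16] observed that these estimates have a price. In their *server time cost model*, each prediction occupies the server. Their policies, SkipPredict and DelayPredict, lower the mean response time by being selective about which jobs receive an expensive prediction.

Service guarantees, however, usually concern the tail of the response time $T$. For light-tailed job sizes, First Come First Served (FCFS) has $\mathbb P(T>t)\sim C_{\rm FCFS}\,e^{-\gamma t}$, and no policy has a better decay rate than $\gamma$ [18]. Size information can improve the leading constant [7], and the optimal constant is known when the information is free [8, 21]. This leads to the following questions.

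> *Can predictions that consume server time improve the response time tail? If so, which jobs should be predicted, and how slow may the predictor be?*

A simple example suggests a negative answer. Take an M/M/1 queue with mean job size 1 and load $0.9$, and spend $0.05$ time units predicting each job. The best achievable decay rate falls from $0.1$ to about $0.055$, and no gain in the constant can make up for that. Predicting only when the queue is long looks no more promising, since a very long wait builds up while the queue is long.

Nevertheless, in this queue an exact predictor can beat FCFS whenever it takes less than about $0.355$ time units. A very long wait is typically preceded by a period in which jobs arrive at rate $\lambda+\gamma$ rather than the usual rate $\lambda$. The jobs that wait longest are those that arrive as this period ends. By the time they reach the server, many later jobs are waiting behind them, and those jobs' arrival times show that the period has ended. The scheduler can therefore confine its predictions to a bounded number of jobs around the peak.

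### 1.1 Contributions and Roadmap

- Section 3 describes the model and the PeakPredict policy.
- Section 4 expresses the optimal tail constant as a limit of finite scheduling problems, and shows that PeakPredict comes arbitrarily close to it (Theorem 1).
- Section 5 shows that predictions chosen with bounded lookahead cannot help, and that the prediction policies of [16] have infinite tail constant (Theorem 2).
- Section 6 determines exactly when predictions help (Theorem 3) and derives closed-form break-even costs (Corollary 1).
- Section 7 finds the order of the loss caused by a small prediction cost (Theorem 4).

## 2 Related Work

Mitzenmacher analyzed queues with predicted service times [11] and with one-bit advice [12]. Prediction costs were added in [16], and the survey [13] asks for policies that decide dynamically when to predict. Liu, Lykouris, Shen, and Wierman [10] obtain order-optimal mean response time in heavy traffic from sparse, costly predictions. Paying time for information also appears in triage [19], load balancing [1], and scheduling with testing [5, 9, 15]. These works concern mean delay or completion time objectives, rather than tail asymptotics.

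On the tail side, Grosof, Yang, Scully, and Harchol-Balter [7] first improved on the constant of FCFS. Yu and Scully [21] showed that their $\gamma$-Boost policy has the optimal constant when sizes are known. Harlev, Yu, and Scully [8] treated unknown sizes with a Gittins index policy, and Charlet and Van Houdt [4] study policies that use only job types. The papers [8, 21] are the closest to ours. In their models, scheduling decisions do not change the total amount of work, whereas in ours they do. To our knowledge, the optimal tail constant has not been studied when information must be bought with server time.

We borrow three ideas. The connection between tail constants and batch scheduling with exponential costs is due to [21]. The integral in Section 6 adapts Whittle's formula for bandits [20], which Brown and Smith [3] used as a bound when each arm has several actions. The statistic that triggers PeakPredict is the Shiryaev–Roberts change-point statistic [14, 17], read backward in time.

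## 3 Model

### 3.1 Single Queue with Server Time Cost

We consider an M/G/1 queue with arrival rate $\lambda$. Job $j\in\mathbb Z$ has arrival time $a_j$, size $S_j>0$, and response time $T_j$. We call interarrival times *gaps*. Sizes are light-tailed: there is $\gamma>0$ with
$$M:=\mathbb E[e^{\gamma S}]=1+\gamma/\lambda ,$$
and $\mathbb E[e^{\theta S}]<\infty$ for some $\theta>\gamma$.

There are finitely many predictors. Predictor $i$ takes server time $c_i\ge 0$ and then reveals a label. It may be run at most once per job, at any time while the job is present. We write $\bar c=\sum_i c_i$. A job's *data* are its size and labels. They have an arbitrary joint law, are i.i.d. across jobs, and are independent of the arrivals. This covers the cheap and expensive predictions of [16]. An *exact* predictor reveals $S$.

A policy observes arrivals, completions, and the labels it has paid for. It works on one task at a time, switches finitely often in bounded time, and may randomize or idle. We consider both the *preemptive* model and the *non-preemptive* model, in which a job's service cannot be interrupted once begun. Results hold in each model unless stated otherwise.

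Policies are considered in steady state. That is, the jobs' gaps, data, predictions, and response times form a stationary sequence, with $T_j<\infty$. Moreover, the history before job $j$ enters, together with the data of earlier jobs, is independent of the gaps after $a_j$ and the data of jobs $j,j+1,\dots$.

**Definition 1.** The *tail constant* of a policy $\pi$ is
$$C(\pi)=\limsup_{t\to\infty}e^{\gamma t}\,\mathbb P(T>t).$$
We let $C^*$ be its infimum over all policies, and $C^{\rm bl}$ its infimum over *blind* policies, which never predict.

### 3.2 The Batch Problem

**Definition 2.** Given $a=(a_1,\dots,a_n)$ with $0=a_1\le\dots\le a_n$, give job $j$ the weight $w_j=e^{-\gamma a_j}$. In the *batch problem*, all $n$ jobs are available at time 0, and the server works on them and their predictions without idling. If job $j$ completes at time $D_j$, and $D_{\max}=\max_j D_j$, the cost is
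$$\Gamma=\sum_{j=1}^n w_je^{\gamma D_j}+K\,w_ne^{\gamma D_{\max}},$$
where $K\ge0$ is a parameter. Let $V_{n,K}(a)$ be the infimum of $\mathbb E[\Gamma]$ over batch policies, and let $v_{n,K}$ be its mean when the gaps are i.i.d. $\mathrm{Exp}(\lambda)$. The superscript ${\rm bl}$ denotes the same quantities without predictors.

The last term of $\Gamma$ accounts for the delay imposed on jobs behind the batch.

Let $\Lambda_j=M^{j-1}e^{-\gamma a_j}$. Then $\mathbb E[\Lambda_j]=1$, and weighting by $\Lambda_j$ changes the first $j-1$ gaps to $\mathrm{Exp}(\lambda+\gamma)$ while leaving everything else unchanged. Serving the batch in arrival order gives
$$V_{n,K}(a)\le M\Big(\sum_{j=1}^n\Lambda_j+K\Lambda_n\Big),\qquad v_{n,K}\le M(n+K).\tag{1}$$

Moving each $a_j$ by at most $\delta$ changes the cost of any batch policy by a factor of at most $e^{\gamma\delta}$. Hence $V_{n,K}$ is continuous, and we can fix batch policies $\sigma(a)$, piecewise constant in $a$, with expected cost at most $V_{n,K}(a)+1$.

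### 3.3 Scheduling Algorithm: PeakPredict

PeakPredict has parameters $n$, $K$, and $\ell$. It divides the jobs into consecutive blocks of $n$, with a uniformly random offset. By default it runs FCFS without predictions.

Suppose it is about to start the first job of a block. Number the block's jobs $1,\dots,n$, set $a_1=0$, and define
$$Z_k=\sum_{i=1}^k\frac{\Lambda_{n+i}}{\Lambda_n}=\sum_{i=1}^kM^ie^{-\gamma(a_{n+i}-a_n)}.$$
The block is *selected* if:

1. no block has yet been selected in the current busy period;
2. all $n$ jobs have arrived, and job 1 has waited at least $\ell$; and
3. $Z_k\le K$, where $k$ is the number of jobs now waiting behind the block.

A selected block is served by $\sigma(a)$, after which FCFS resumes.

PeakPredict's workload never exceeds that of FCFS by more than $n\bar c$. It therefore empties during every FCFS idle period longer than $n\bar c$, and has a steady state.

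## 4 The Optimal Tail Constant via Batch Analysis

### 4.1 Background

Let $W_j$ be the waiting time of job $j$ under FCFS without predictions, on the same input, and let $W$ have its law. Let $\xi$ denote a gap, and let $X_k$ be the random walk with $X_0=0$ and increments $S-\xi$. Then $W$ is distributed as $\sup_kX_k$. The Lundberg inequality and the Cramér–Lundberg theorem [2, Ch. XIII] state that
$$\mathbb P(W>x)\le e^{-\gamma x}\ \text{ for all }x,\qquad \lim_{x\to\infty}e^{\gamma x}\mathbb P(W>x)=C_W\in(0,\infty).\tag{2}$$
Suppose a variable $Y$ and an event $E$ are jointly independent of $W$, with $\mathbb E[e^{\gamma Y}]<\infty$. By (2) and dominated convergence,
$$e^{\gamma t}\mathbb P(W+Y>t,\,E)\ \text{ is at most }\mathbb E[e^{\gamma Y};E]\text{ and tends to }C_W\mathbb E[e^{\gamma Y};E].\tag{3}$$
In particular, $C_{\rm FCFS}=C_WM$.

There is also a constant $A_0$ such that
$$\sum_{k\ge0}\mathbb P(X_k>x)\le A_0e^{-\gamma x}\quad\text{for all real }x.\tag{4}$$
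Indeed, the sum is the integral of $e^{-\gamma y}$ over $y>x$ against the renewal measure of the exponentially tilted walk. That walk has positive drift, so its renewal measure is uniformly bounded on unit intervals [6, Sec. VI.10].

Finally, let $\beta=\mathbb E[(Me^{-\gamma\xi})^{1/2}]$. By Jensen's inequality, $\beta<1$. Since $\mathbb E[Z_\infty^{1/2}]\le\sum_{i\ge1}\beta^i$,
$$\mathbb P(Z_\infty>K)\le\frac{\beta}{(1-\beta)\sqrt K}.\tag{5}$$

### 4.2 The Tail of PeakPredict

**Lemma 1.** *For fixed $n$ and $K>0$,*
$$\limsup_{\ell\to\infty}C(\mathrm{PeakPredict})\le C_W\left(\frac{v_{n,K}+1}{n}+M\,\mathbb P(Z_\infty>K)\right).$$

*Proof.* Call a job *late* if its response time exceeds $t$. A late job is (a) in a selected block, (b) behind a selected block in the same busy period, or (c) neither. Charge it to the selected block in cases (a) and (b), and to its own block in case (c). By stationarity, $n\mathbb P(T>t)$ is the expected charge to one block, say jobs $1,\dots,n$ with $a_1=0$.

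Write $W=W_1$. Let $D_j$ be the batch completion times under $\sigma(a)$, which are defined whether or not the block is selected. FCFS is empty whenever PeakPredict is, so the two agree from the start of each of PeakPredict's busy periods until a block is selected. In particular, if our block is selected, it starts at time $W$.

*Case (a).* Job $j$ has response time $W+D_j-a_j$. By (3), the expected charge is at most
$$(C_W+o(1))\,e^{-\gamma t}\sum_{j=1}^n\mathbb E[w_je^{\gamma D_j}].$$

*Case (b).* Job $n+k$ has response time $W+Y_k$, where
$$Y_k=D_{\max}+S_{n+1}+\dots+S_{n+k}-a_{n+k}.$$
Let $\kappa=\min\{k:Z_k>K\}\le\infty$. It depends only on the gaps after $a_n$, so
$$\sum_{k\ge1}\mathbb E[e^{\gamma Y_k};k<\kappa]=\mathbb E[w_ne^{\gamma D_{\max}}]\,\mathbb E[Z_{\kappa-1}]\le K\,\mathbb E[w_ne^{\gamma D_{\max}}].$$
By (3) and dominated convergence in $k$, the jobs with $k<\kappa$ contribute at most $(C_W+o(1))e^{-\gamma t}K\,\mathbb E[w_ne^{\gamma D_{\max}}]$.

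A job with $k\ge\kappa$ is charged only if the block was selected before job $n+\kappa$ arrived. This requires $\ell\le W<a_{n+\kappa}$. Apply (4) to the walk $(Y_k-Y_\kappa)_{k\ge\kappa}$. These jobs contribute at most $A_0e^{-\gamma t}\delta(\ell)$, where
$$\delta(\ell)=\mathbb E\big[e^{\gamma(W+Y_\kappa)};\ \kappa<\infty,\ \ell\le W<a_{n+\kappa}\big].$$
By (2), $\mathbb E[e^{\gamma W};W<x]\le1+\gamma x$. Averaging over $W$ and then over the sizes gives
$$\delta(0)\le Me^{\gamma n\bar c}\,\mathbb E\big[\Lambda_{n+\kappa}(1+\gamma a_{n+\kappa});\kappa<\infty\big]\le Me^{\gamma n\bar c}\,\tilde{\mathbb E}[1+\gamma a_{n+\kappa}],$$
where under $\tilde{\mathbb E}$ all gaps are $\mathrm{Exp}(\lambda+\gamma)$. Under that law, $\ln(\Lambda_{n+k}/\Lambda_n)$ is a random walk with drift $\ln M-1+1/M>0$. The index $\kappa$ is at most this walk's first passage time above $\ln K$, which has finite mean. By Wald's identity, $\delta(0)<\infty$. Hence $\delta(\ell)\to0$ as $\ell\to\infty$.

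*Case (c).* Job $j$ has its FCFS response time. By Lindley's recursion,
$$W_j+S_j\le\max\{W+Y,\ S_1+\dots+S_j\},\qquad\text{where }Y=S_1+\dots+S_j-a_j.\tag{6}$$
The second entry exceeds $t$ with probability $o(e^{-\gamma t})$. By (2),
$$\mathbb P\big(W+Y>t,\ W<\max(\ell,a_n)\big)\le e^{-\gamma t}\,\mathbb E\big[e^{\gamma Y};Y+\max(\ell,a_n)>t\big]=o(e^{-\gamma t}).$$
If instead $W\ge\max(\ell,a_n)$, the whole block lies in one busy period. Since we are in case (c), conditions 1 and 2 held and condition 3 failed, so $Z_\infty>K$. As $Z_\infty$ is independent of $Y$, and $\mathbb E[e^{\gamma Y}]=M$, the expected charge is at most
$$\big(C_W\,nM\,\mathbb P(Z_\infty>K)+o(1)\big)e^{-\gamma t}.$$

Add the three cases and use the choice of $\sigma$. Letting $t\to\infty$ and then $\ell\to\infty$ gives the result. ∎

### 4.3 A Lower Bound for All Policies

A general policy can interleave jobs from different blocks. To control this, define
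$$F_i=\sup_{k\le i}(a_k+T_k)-a_i,\qquad H_i=\sum_{j\ge i}e^{-\gamma(a_j-a_i)/2}.$$
Thus $F_i$ is the time from $a_i$ until all jobs up to $i$ have left. The variable $H_i$ depends only on the gaps after $a_i$. Its mean is at most $\mu:=1+2(\lambda+\gamma)/\gamma$, even after weighting by any $\Lambda_j$.

**Lemma 2.** *For any policy, any $\theta\in[\gamma/2,\gamma)$, and any $K>0$,*
$$\mathbb E[e^{\theta F_0};H_0\le K]\le K\,\mathbb E[e^{\theta T}].$$

*Proof.* We have $e^{\theta F_0}\le\sum_{k\le0}e^{\theta T_k}e^{-\theta(a_0-a_k)}$. By stationarity, the left side of the claim is at most
$$\mathbb E\Big[e^{\theta T_0}\sum_{i\ge0}\mathbf 1\{H_i\le K\}\,e^{-\theta(a_i-a_0)}\Big].$$
If $i_0$ is the first $i\ge0$ with $H_i\le K$, the inner sum is at most $H_{i_0}\le K$. ∎

**Lemma 3.** *For every policy $\pi$, every $n$, and every $K\ge1$,*
$$C(\pi)\ge C_W\,\frac{v_{n,K}-2\mu M(n+K)/K}{n+3K^2}.$$

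*Proof.* We may assume $C(\pi)<\infty$. By (2), $\mathbb E[e^{\theta W}]\to\infty$ as $\theta\uparrow\gamma$, and comparing tails gives
$$\limsup_{\theta\uparrow\gamma}\frac{\mathbb E[e^{\theta T}]}{\mathbb E[e^{\theta W}]}\le\frac{C(\pi)}{C_W}.\tag{7}$$
Set $a_1=0$. Let $\mathbb E_\theta$ denote expectation after weighting by $e^{\theta W_1}/\mathbb E[e^{\theta W}]$. This weighting does not affect the gaps after $a_1$ or the data of jobs $1,2,\dots$.

Let $D_j$ be the total time $\pi$ has spent on jobs $1,\dots,n$ and their predictions when job $j$ leaves. Let $\Gamma$ be the resulting batch cost. At time 0, the jobs numbered at most 0 still need at least $W_1$ service. Therefore
$$W_1+D_j\le\max\{a_j+T_j,\ a_0+F_0\},\qquad W_1+D_{\max}\le a_n+F_n.\tag{8}$$
Let $G=\{H_1\le K,\ H_n\le K\}$ and $\theta\in[\gamma/2,\gamma)$. On $G$, it follows that
$$e^{\theta W_1}\Big(\sum_{j=1}^n e^{\theta(D_j-a_j)}+Ke^{\theta(D_{\max}-a_n)}\Big)\le\sum_{j=1}^n e^{\theta T_j}+Ke^{\theta F_0}+Ke^{\theta F_n}.$$
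On $G$ we also have $H_0\le K+1$. By Lemma 2, the expectation of the right side on $G$ is at most $(n+3K^2)\mathbb E[e^{\theta T}]$.

Let $\bar D=n\bar c+S_1+\dots+S_n$, an upper bound on $D_{\max}$. For $x\le\bar D$ we have $e^{\theta x}\ge e^{\gamma x}-(\gamma-\theta)\bar De^{\gamma\bar D}$, and $\mathbb E[\bar De^{\gamma\bar D}]<\infty$. Together with (7), this gives
$$\limsup_{\theta\uparrow\gamma}\mathbb E_\theta[\Gamma;G]\le(n+3K^2)\,C(\pi)/C_W.\tag{9}$$

Now condition on the history before job 1 enters, the policy's randomness, all arrival times, and the data of all jobs other than $1,\dots,n$. The actions of $\pi$ on jobs $1,\dots,n$ then form a batch policy. Hence $\mathbb E_\theta[\Gamma;G]\ge\mathbb E[V_{n,K}(a);G]$.

By Markov's inequality, $\mathbb E[\Lambda_j;G^c]\le2\mu/K$ for each $j$. So (1) gives $\mathbb E[V_{n,K}(a);G^c]\le2\mu M(n+K)/K$, and the lemma follows from (9). ∎

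### 4.4 Combining the Bounds

From now on, $v_n$ denotes $v_{n,K}$ with $K=n^{2/5}$.

**Theorem 1.** *For any set of predictors,*
$$C^*=C_W\,\frac{v_n}{n}+O(n^{-1/5}),$$
*where the implied constant depends only on $\lambda$ and the law of $S$. For every $\varepsilon>0$, PeakPredict with suitable parameters has tail constant at most $C^*+\varepsilon$.*

*Proof.* Lemma 3 and (1) give $C^*\ge C_Wv_n/n-O(n^{-1/5})$. Lemma 1 and (5) give $C(\mathrm{PeakPredict})\le C_Wv_n/n+O(n^{-1/5})$ once $\ell$ is large. ∎

Taking the set of predictors to be empty gives $C^{\rm bl}=C_W\lim_n v_n^{\rm bl}/n$.

## 5 Baselines

Before it predicts, PeakPredict examines every waiting job. We now show that unbounded lookahead is necessary.

**Definition 3.** Let $J_j$ indicate that some prediction is completed for job $j$. A policy has *lookahead $d$* if $J_j$ and the input (gaps and data) up to job $j+d$ are jointly independent of the later input.

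Policies that commit to a job's predictions on its arrival, based on the queue length or any other feature of the past, have lookahead 0. So do the prediction policies analyzed in [16]. SkipPredict, 1bit, and Shortest Predicted Remaining Processing Time (SPRPT) have $J_j=1$. DelayPredict with limit $L$ has $J_j=\mathbf 1\{S_j>L\}$.

**Theorem 2.** *Suppose every $c_i$ is positive. Then every policy with finite lookahead has $C(\pi)\ge C^{\rm bl}$. If $J_j$ depends only on job $j$'s data and independent randomness, and $\mathbb P(J_j=1)>0$, then $C(\pi)=\infty$.*

The proof is in Appendix A.

## 6 Break-Even Prediction Costs

### 6.1 A Single-Job Problem

A job's *state* $x$ records its known labels, the time spent on each of its tasks, and whether it has finished. Let $R_0$ be its remaining service, and let $m(x)=\mathbb E[e^{\gamma R_0}\mid x]$.

**Definition 4.** A *procedure* adaptively serves and predicts one job for a total time $\tau\ge0$, leaving service $R\ge0$ undone. For $r\ge0$, let
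$$\varphi(x,r)=\inf\ \mathbb E\big[\,re^{\gamma\tau}+e^{\gamma(\tau+R)}\mathbf 1\{R>0\}\ \big|\ x\big],$$
where the infimum is over procedures. For a new job we write $\varphi(r)$, or $\varphi_0(r)$ if predictions are forbidden.

Informally, the job shares the server with a large group of other jobs, whose importance is $r$. The procedure is the work done before that group, and the job pays for its own delay only if it finishes after the group.

The function $\varphi(x,\cdot)$ is an infimum of affine functions with slopes at least 1, so it is concave. For a finished job, $\varphi(x,r)=r$. For an unfinished job,
$$\mathbb E\big[\min\{re^{\gamma R_0},\,r+e^{\gamma R_0}\}\mid x\big]\le\varphi(x,r)\le\min\{r\,m(x),\ r+m(x)\}.$$
The lower bound holds on each sample path. The upper bound comes from completing the job or doing nothing. These bounds show that the right derivative $\varphi'$ in $r$ of an unfinished job satisfies
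$$\varphi'(x,r)=m(x)\text{ for }r<1,\qquad\varphi'(x,r)\downarrow1\text{ as }r\to\infty,\qquad\int_0^\infty(\varphi'(x,r)-1)\,dr=m(x).\tag{10}$$
The same statements hold for $\varphi_0$. For jobs with states $x_j$ and weights $w_j$, define
$$U=\int_0^\infty\Big(\prod_j\varphi'(x_j,r/w_j)-1\Big)dr.$$
Let $U_0$ be this integral for new jobs, with $\varphi_0$ in place of $\varphi$.

**Lemma 4.** *Every batch policy has $\mathbb E\big[\sum_jw_je^{\gamma D_j}\big]\ge U$, where $U$ is evaluated at the initial states.*

*Proof.* Divide the schedule into steps, each spent on a single task. Given the history, the jobs' data are independent, with laws determined by their own states.

Suppose the next step is on job $j$. By (10), there is a finite measure $\alpha$ with $\prod_{i\ne j}\varphi'(x_i,r/w_i)=1+\alpha((r,\infty))$. By (10) and Fubini's theorem,
$$U=w_j\,m(x_j)\mathbf 1\{j\text{ unfinished}\}+\int w_j\,\varphi(x_j,u/w_j)\,\alpha(du).$$
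The step does not change $\alpha$. Say it lasts time $\Delta$ and leads to state $x'$. Then
$$m(x_j)\le\mathbb E[e^{\gamma\Delta}m(x')],\qquad\varphi(x_j,r)\le\mathbb E[e^{\gamma\Delta}\varphi(x',r)].$$
The first inequality holds because the step does at most $\Delta$ service, where $m(x')=1$ if the job finishes. The second holds because a step followed by a procedure is itself a procedure.

It follows that
$$\sum_{j\text{ finished}}w_je^{\gamma D_j}+e^{\gamma t}U,$$
observed at the times $t$ when steps end, is a submartingale. It starts at $U$ and ends at $\sum_jw_je^{\gamma D_j}$.

By (10), $U\le(\sum_jw_j)\prod_jm(x_j)$. The submartingale is therefore bounded by a constant times the conditional expectation of $e^{\gamma(n\bar c+S_1+\dots+S_n)}$. So it is uniformly integrable, and the lemma follows. ∎

**Lemma 5.** *The infimum of $\mathbb E\big[\sum_jw_je^{\gamma D_j}\big]$ over blind batch policies is $U_0$.*

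*Proof.* Lemma 4, applied without predictors, gives the lower bound.

A deterministic blind procedure gives the job up to $b\in[0,\infty]$ units of service, with $b\in\{0,\infty\}$ in the non-preemptive model. Thus $\varphi_0(r)=\min_b\{rA(b)+B(b)\}$, where
$$A(b)=\mathbb E[e^{\gamma\min(S,b)}],\qquad B(b)=\mathbb E[e^{\gamma S};S>b].$$
The minimum exists by lower semicontinuity. Let $b(r)$ be the smallest minimizer. It is nonincreasing because $A$ is nondecreasing. It tends to 0 as $r\to\infty$ because $r(A(b(r))-1)\le M$. Also $A(b(r))=\varphi_0'(r)$ for almost every $r$. Hence, with $\Pi(r)=\prod_jA(b(r/w_j))$, we have $U_0=\int_0^\infty(\Pi(r)-1)\,dr$.

Take a grid $r_1>\dots>r_N=0$. In phase $l$, go through the jobs in order, bringing job $j$'s attained service up to $b(r_l/w_j)$ unless it completes first. All jobs complete by the end of phase $N$. The expected cost of phase 1 tends to 0 as $r_1\to\infty$.

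Suppose phase $l\ge2$ advances job $j$ from $b$ to $b'$. Let $Q$ be the product of the other jobs' current values of $A$. By independence, the expected cost incurred is $Qw_j(B(b)-B(b'))$. Since $b$ is optimal at $r_{l-1}/w_j$, this is at most $r_{l-1}Q(A(b')-A(b))$.

These bounds telescope over $j$, so phase $l$ costs at most $r_{l-1}(\Pi(r_l)-\Pi(r_{l-1}))$. The sum over $l\ge2$ is at most $U_0+M^n\max_l(r_{l-1}-r_l)$. Taking $r_1$ large and the grid fine completes the proof. ∎

### 6.2 When Predictions Help

**Theorem 3.** *We have $C^*<C^{\rm bl}$ if and only if $\varphi(r)<\varphi_0(r)$ for some $r>0$.*

*Proof.* Suppose $\varphi=\varphi_0$. The last term of $\Gamma$ has expectation at least $Kw_nM^n$, with equality for blind policies. Lemmas 4 and 5 then give $V_{n,K}=V^{\rm bl}_{n,K}$, so $C^*=C^{\rm bl}$ by Theorem 1.

Conversely, suppose some procedure has value $p<\varphi_0(r_0)$ at $r_0$. We build a batch in which predictions help, and then show that its occurrences make $v_n^{\rm bl}-v_n$ grow linearly.

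*Step 1: a batch in which predictions help.* Let $g_0=\sup\{r:\varphi_0'(r)=M\}$, which lies in $[1,\infty)$ by (10). Take one job of weight 1 and $k$ jobs of weight $w=r_0/g_0$. By Lemma 5, the optimal blind cost is at least
$$\int_0^{r_0}\big(M^k\varphi_0'(r)-1\big)dr=M^k\varphi_0(r_0)-r_0.$$
Alternatively, run the procedure on the first job, serve the other $k$ jobs blindly, and then finish the first job. By Lemma 5, the cost can be made arbitrarily close to
$$\mathbb E[e^{\gamma\tau};R=0]+\mathbb E[e^{\gamma\tau}]\,w\int_0^\infty\big(\varphi_0'(r)^k-1\big)dr+M^k\,\mathbb E[e^{\gamma(\tau+R)};R>0].$$
For $x\in[1,M]$ we have $(x^k-1)/M^k\le(x-1)/(M-1)$. By dominated convergence, the integral divided by $M^k$ tends to $g_0$. So the whole cost divided by $M^k$ tends to $p$, and predictions strictly help for some $k$.

Let $s=k+1$, and rescale and sort the weights to fit Definition 2. By continuity, there are $\eta>0$ and a set $\mathcal A$ of gap vectors, of positive Lebesgue measure, on which
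$$V_{s,0}<V^{\rm bl}_{s,0}-3\eta.$$

*Step 2: embedding it in a long batch.* Using (10), choose $y>0$ with $\int_{e^{\gamma y}}^\infty(\varphi_0'(r)^s-1)\,dr\le\eta$. Let $n$ be large and $K=n^{2/5}$. For $2\le i\le n/2$, let $E_i$ be the event that

- the gaps between jobs $i,\dots,i+s-1$ form a vector in $\mathcal A$;
- $a_i-a_{i-1}\ge y$; and
- $Me^{\gamma s\bar c}\big(\sum_{j=i+s}^n\Lambda_j+K\Lambda_n\big)\le\eta\Lambda_i$.

Suppose $E_i$ holds. Let $h_1(r)$ and $h_2(r)$ be the products of $\varphi_0'(r/w_j)$ over $j<i$ and over $i\le j<i+s$, respectively. Write $V^{\rm bl}_{s,0}$ for the value at the gaps of these $s$ jobs. By (10), $h_1(r)=M^{i-1}$ for $r<w_{i-1}$. So Lemma 5 and the choice of $y$ give
$$V^{\rm bl}_{n,K}\ge\int_0^\infty(h_1-1)\,dr+M^{i-1}\int_0^{w_{i-1}}(h_2-1)\,dr\ge\int_0^\infty(h_1-1)\,dr+\Lambda_i\big(V^{\rm bl}_{s,0}-\eta\big).$$
With predictions, we may serve the first $i-1$ jobs blindly, the next $s$ jobs nearly optimally, and the rest in arrival order. This gives
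$$V_{n,K}\le\int_0^\infty(h_1-1)\,dr+\Lambda_i\big(V^{\rm bl}_{s,0}-3\eta\big)+\eta\Lambda_i.$$
Thus $V^{\rm bl}_{n,K}-V_{n,K}\ge\eta\Lambda_i$ on $E_i$. On $E_i$ we also have $\sum_{j=i}^n\Lambda_j\le(sM^s+\eta)\Lambda_i$. Applying both facts to the first $i$ for which $E_i$ holds,
$$V^{\rm bl}_{n,K}-V_{n,K}\ge\frac{\eta}{sM^s+\eta}\sum_{2\le i\le n/2}\Lambda_i\mathbf 1_{E_i}.\tag{11}$$

*Step 3: averaging.* The square root of $\big(\sum_{j=i+s}^n\Lambda_j+K\Lambda_n\big)/\Lambda_{i+s}$ has mean at most $(1-\beta)^{-1}+\sqrt K\beta^{n/2-s}$, which is bounded in $n$. So this ratio lies below a fixed constant with probability at least $1/2$. When it does, the third condition of $E_i$ holds provided the gap $a_{i+s}-a_{i+s-1}$ exceeds another fixed constant.

These two events and the first two conditions of $E_i$ involve disjoint sets of gaps. Among those gaps, weighting by $\Lambda_i$ affects only $a_i-a_{i-1}$. Hence $\mathbb E[\Lambda_i\mathbf 1_{E_i}]$ is bounded below by a positive constant independent of $i$ and $n$. By (11), $v_n^{\rm bl}-v_n=\Omega(n)$, and Theorem 1 gives $C^*<C^{\rm bl}$. ∎

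### 6.3 Closed Forms

**Corollary 1.** *In each of the following settings, $C^{\rm bl}=C_{\rm FCFS}$.*

*(a) In the non-preemptive model, $C^*<C_{\rm FCFS}$ if and only if some adaptive sequence of predictions on one job satisfies*
$$\mathbb E\Big[e^{\gamma\tau}\Big(m-\frac{(m-M)^+}{M}\Big)\Big]<M,$$
*where $\tau$ is its total time and $m=\mathbb E[e^{\gamma S}\mid\text{labels obtained}]$. For a single predictor of cost $c$, the condition is*
$$c<-\frac1\gamma\ln\Big(1-\frac{\mathbb E[(m-M)^+]}{M^2}\Big).$$

*(b) For exponential sizes with mean 1, load $\rho$, and one exact predictor of cost $c$, with or without preemption, $C^*<C_{\rm FCFS}$ if and only if*
$$c<c^*(\rho):=-\frac{1}{1-\rho}\ln\Big(1-(1-\rho)\rho^{1/(1-\rho)}\Big).$$

*Proof.* (a) Here $\varphi_0(r)=\min\{Mr,\,r+M\}$, with a corner at $g=M/(M-1)$. Hence
$$U_0=\sum_jgw_j(M^j-M^{j-1})=M\sum_j\Lambda_j,$$
and $C^{\rm bl}=C_WM=C_{\rm FCFS}$.

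If $\varphi(g)=Mg$, then $\varphi=\varphi_0$. This follows on $[0,g]$ from concavity, and on $[g,\infty)$ because $\varphi(r)-r$ is nondecreasing. By Theorem 3, predictions therefore help exactly when $\varphi(g)<Mg$.

After its predictions, a procedure either completes the job or leaves it. At $r=g$, the better choice has value
$$e^{\gamma\tau}\min\{gm,\,g+m\}=g\,e^{\gamma\tau}\big(m-(m-M)^+/M\big).$$
This gives the first condition. The second follows from $\mathbb E[m]=M$.

(b) Here $\gamma=1-\rho$ and $M=1/\rho$. We check that preemption changes neither $\varphi_0$ nor $\varphi$. Service interleaved with an unfinished prediction can be moved before it without loss. By memorylessness, a procedure that begins with up to $b$ units of service has value $(1-u)Mr+up$. Here $u=e^{-(1-\gamma)b}$, and $p$ is the value of its continuation applied to a new job. This is at least $\min\{Mr,p\}$. Once the size is known, partial service only increases the value.

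So (a) applies with $m=e^{\gamma S}$. Finally, $\mathbb P(m>M)=\rho^{1/(1-\rho)}$, and memorylessness gives $\mathbb E[(m-M)^+]=M(M-1)\rho^{1/(1-\rho)}$. ∎

For example, $c^*(0.5)\approx0.267$, $c^*(0.9)\approx0.355$, and $c^*(\rho)\to1/e$ as $\rho\to1$. At load $0.9$, predicting every job is already unstable at $c=1/9$. A predictor three times that slow can still improve the tail.

## 7 What if predictions are almost free?

Consider one exact predictor, and write $C^*(c)$ for the optimal constant at cost $c$. When $c=0$, sizes are known. For known sizes, Yu and Scully [21, Theorem 5.1] prove that $\gamma$-Boost minimizes the tail constant over all policies, provided the moment generating function of $S$ diverges at the right end of its domain. For such sizes, $C^*(0)$ is the constant of $\gamma$-Boost.

By Theorem 2, running $\gamma$-Boost with a paid prediction for every job has infinite tail constant for every $c>0$. The optimal constant, in contrast, is continuous at $c=0$, although its slope there is infinite.

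**Theorem 4.** *Fix $\lambda$ and a non-constant size distribution. As $c\downarrow0$,*
$$C^*(c)-C^*(0)=\Theta\big(c\log(1/c)\big).$$

The proof is in Appendix B. The upper bound uses an explicit batch policy, which predicts the $O(\log(1/c))$ jobs nearest the maximizer of $\Lambda_j$ and serves them in $\gamma$-Boost order.

## 8 Variants of PeakPredict

Several questions remain open.

- PeakPredict approaches $C^*$ as its parameters grow. We have not shown that one policy attains $C^*$, although blocks that grow with the waiting time are a natural candidate.
- For general predictors, PeakPredict relies on a nearly optimal batch policy. We give no efficient algorithm for finding one.
- A simpler variant would use only the queue length and the waiting time of the oldest job. Theorem 2 does not cover such a rule, and we do not know whether it can beat $C^{\rm bl}$.
- Our analysis requires an exponential moment, so it does not cover the heavy-tailed Weibull sizes simulated in [16].

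## 9 Conclusion

We have characterized the optimal tail constant of a light-tailed M/G/1 queue in which predictions consume server time. Whether predictions help is decided by a problem with a single job. When they do help, no policy with bounded lookahead obtains any of the benefit, while one well-placed burst of predictions per busy period obtains nearly all of it.

## Appendix A: Baseline Proofs

*Proof of Theorem 2.* Let $\pi$ have lookahead $d$ and $C(\pi)<\infty$. We use the notation of Lemma 3, and first show that
$$\lim_{\theta\uparrow\gamma}\mathbb E_\theta[J_i]=0\quad\text{for every }i\ge1.\tag{12}$$

Let $c_{\min}=\min_ic_i$ and $Y_k=S_1+\dots+S_k-a_k$, and fix $N>d$. The second inequality in (8) gives $F_N\ge W_1+Y_N+c_{\min}\sum_{i=1}^NJ_i$. Therefore
$$e^{\theta F_N}\ge\theta c_{\min}\sum_{i=1}^{N-d}J_ie^{\theta(W_1+Y_N)}.$$
Each summand is independent of $H_N$, and $\mathbb P(H_N\le2\mu)\ge1/2$. By Lemma 2,
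$$\theta c_{\min}\sum_{i=1}^{N-d}\mathbb E\big[J_ie^{\theta(W_1+Y_N)}\big]\le4\mu\,\mathbb E[e^{\theta T}].$$

Let $q(\theta)=\mathbb E[J_ie^{\theta(W_{i+d}+S_{i+d})}]$, which does not depend on $i$. Let $\psi(\theta)=\mathbb E[e^{\theta(S-\xi)}]$, which tends to 1 as $\theta\uparrow\gamma$. By Definition 3 and (6),
$$\mathbb E\big[J_ie^{\theta(W_1+Y_N)}\big]=\psi(\theta)^{N-i-d}\,\mathbb E\big[J_ie^{\theta(W_1+Y_{i+d})}\big]\ge\psi(\theta)^{N-i-d}\big(q(\theta)-M^N\big).$$
Dividing by $\mathbb E[e^{\theta W}]$ and using (7), we obtain
$$\gamma c_{\min}(N-d)\limsup_{\theta\uparrow\gamma}\frac{q(\theta)}{\mathbb E[e^{\theta W}]}\le\frac{4\mu\,C(\pi)}{C_W}.$$
Since $N$ is arbitrary, the limit superior is 0.

Now $W_{i+d}\ge W_1-a_{i+d}$, so for every $x>0$,
$$\mathbb E_\theta[J_i]\le e^{\gamma x}\frac{q(\theta)}{\mathbb E[e^{\theta W}]}+\mathbb P(a_{i+d}>x).$$
Letting $\theta\uparrow\gamma$ and then $x\to\infty$ proves (12).

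If $J_1$ depends only on job 1's data and independent randomness, then $\mathbb E_\theta[J_1]=\mathbb P(J_1=1)$. By (12), this probability must be 0 when $C(\pi)<\infty$. This proves the second claim.

For the first claim, take the batch policy that $\pi$ induces on jobs $1,\dots,n$, and make it blind as follows. Imitate it, skipping the time it spends on predictions, until it would complete a prediction. Then finish the remaining jobs in arrival order.

The resulting cost $\Gamma'$ is at most $\Gamma$ when $J_1=\dots=J_n=0$. It is always at most $(n+K)e^{\gamma(S_1+\dots+S_n)}$, an integrable variable whose law under $\mathbb E_\theta$ does not depend on $\theta$. By (12), as $\theta\uparrow\gamma$,
$$\mathbb E[V^{\rm bl}_{n,K}(a);G]\le\mathbb E_\theta[\Gamma';G]\le\mathbb E_\theta[\Gamma;G]+o(1).$$
By (9), the bound of Lemma 3 therefore holds for $\pi$ with $v^{\rm bl}_{n,K}$ in place of $v_{n,K}$. Taking $K=n^{2/5}$ and $n\to\infty$ gives $C(\pi)\ge C^{\rm bl}$. ∎

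## Appendix B: Small-Cost Proofs

*Proof of Theorem 4.* Write $v_n(c)$ for the batch value at cost $c$. By Theorem 1, it suffices to estimate $\lim_n\big(v_n(c)-v_n(0)\big)/n$. All constants below depend only on $\lambda$ and the law of $S$.

**A sample-path inequality.** Let $\omega(s)=1/(1-e^{-\gamma s})$, and give job $j$ the index $I_j=w_j\omega(S_j)>w_j$. The $\gamma$-Boost order of [21] is the order of decreasing index. Let $L(r)$ be the total size of the jobs with index above $r$. Since
$$w_je^{\gamma D_j}=I_j\int_{D_j-S_j}^{D_j}\gamma e^{\gamma t}\,dt,\tag{13}$$
serving in this order with $c=0$ gives $\sum_jw_je^{\gamma D_j}=\int_0^\infty(e^{\gamma L(r)}-1)\,dr$. Call this quantity $\mathrm{OPT}$.

For an arbitrary schedule, let $I(t)$ be the index of the job in service at time $t$, with $I(t)=0$ when no job is in service. Let $l_r(t)=\int_0^t\mathbf 1\{I(u)>r\}\,du$. By (13),
$$\sum_jw_je^{\gamma D_j}\ge\int_0^\infty\!\!\int_0^\infty\mathbf 1\{I(t)>r\}\,\gamma e^{\gamma t}\,dt\,dr.$$
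Substitute $e^{\gamma t}\ge e^{\gamma l_r(t)}\big(1+\gamma\int_0^t\mathbf 1\{I(u)\le r\}\,du\big)$ and exchange the order of integration. This gives
$$\sum_jw_je^{\gamma D_j}-\mathrm{OPT}\ge\gamma\int_0^\infty\!\!\int_{I(u)}^\infty\big(e^{\gamma L(r)}-e^{\gamma l_r(u)}\big)\,dr\,du.\tag{14}$$
The integrand is nonnegative, so the index order is optimal when $c=0$. If some job with index above $r$ has at least $\delta$ service left at time $u$, the integrand is at least $(1-e^{-\gamma\delta})e^{\gamma L(r)}$.

**Lower bound.** Since $S$ is not constant, there are $0<2\delta<s_1<s_2$ such that a job is *short* ($2\delta<S\le s_1$) with positive probability and *long* ($S\ge s_2$) with positive probability. Choose $0<\varepsilon<y$ with
$$e^{-\gamma\varepsilon}\omega(s_1)>\omega(s_2),\qquad e^{\gamma y}\ge\omega(s_1).$$
For $2\le i\le n/2$, define
$$E_i=\{a_i-a_{i-1}\ge y,\ a_{i+1}-a_i\le\varepsilon\},\qquad Q_i=w_ie^{\gamma(S_1+\dots+S_{i-1})},$$
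$$N_i=\max_{i+1\le j\le n}e^{\gamma(S_{i+2}+\dots+S_j-(a_j-a_{i+1}))}.$$
The pairs $\{i,i+1\}$ for which $E_i$ holds are disjoint. For each such pair, we bound the part of (14) coming from the times $u$ spent on that pair.

Fix the arrivals, the policy's randomness, and all sizes outside the pair. Consider the first moment at which the policy has either completed a prediction on a job of the pair, or given one of them $\delta$ service. Provided both sizes exceed $2\delta$, the schedule up to that moment does not depend on them. There are two cases.

- *A prediction comes first.* With constant probability, both sizes exceed $2\delta$. Then throughout the $c$ time units of that prediction, job $i$ has at least $\delta$ service left. For $r<w_j$ we have $L(r)\ge S_1+\dots+S_j$. So the contribution to (14) is at least a constant times
$$c\int_0^{w_i}e^{\gamma L(r)}\,dr\ge c\max_{i<j\le n}w_je^{\gamma(S_1+\dots+S_j)}\ge c\,e^{-\gamma\varepsilon}Q_iN_i.$$

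- *Service comes first.* With constant probability, the job that received $\delta$ service is long and the other is short. Consider those $\delta$ time units, and $r$ with $w_i\omega(s_2)<r<w_ie^{-\gamma\varepsilon}\omega(s_1)$. Then $I(u)<r$, while the short job has index above $r$ and at least $\delta$ service left. Also $r<w_{i-1}$, so $L(r)\ge S_1+\dots+S_{i-1}$. The contribution is at least a constant times $Q_i$.

In both cases, the expected contribution is at least a constant times $Q_i\min\{1,cN_i\}$. The last term of $\Gamma$ is smallest when $c=0$. Hence, for some constant $\eta>0$,
$$v_n(c)-v_n(0)\ge\eta\sum_{2\le i\le n/2}\mathbb E\big[\mathbf 1_{E_i}Q_i\min\{1,cN_i\}\big].$$
Here $N_i$ is independent of $\mathbf 1_{E_i}Q_i$, whose mean is a positive constant. Moreover, $N_i$ is distributed as $\exp(\gamma\max_{k\le n-i-1}X_k)$, which increases to a copy of $e^{\gamma W}$ as $n-i\to\infty$. By (2),
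$$\mathbb E\big[\min\{1,ce^{\gamma W}\}\big]=c+c\int_0^{\ln(1/c)/\gamma}\gamma e^{\gamma x}\,\mathbb P(W>x)\,dx\sim C_W\,c\ln(1/c).$$
This proves the lower bound.

**Upper bound.** Fix an integer $k\ge1$. Let $i^*$ maximize $\Lambda_j$ over the batch. Let $\mathcal N$ be the set of jobs $j$ with $|j-i^*|\le k$, and let $i_0$ be its first element. Serve the batch in arrival order, except that on reaching $\mathcal N$ we predict all its jobs and serve them by decreasing index. The prediction time multiplies the cost by at most $e^{\gamma c(2k+1)}$. It remains to compare this policy with the optimum when $c=0$.

Let $h(r)=\mathbb E[\exp(\gamma S\,\mathbf 1\{\omega(S)>r\})]$. This function is nonincreasing, equals $M$ on $[0,1]$, and satisfies $\int_0^\infty(h-1)\,dr=M$. In particular, $h(r)-1\le M/r$. Let $h_{\mathcal N}(r)=\prod_{j\in\mathcal N}h(r/w_j)$.

We omit the last term of $\Gamma$, which is the same for both policies. Given $a$, our policy has expected cost
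$$M\sum_{j\notin\mathcal N}\Lambda_j+M^{i_0-1}\int_0^\infty(h_{\mathcal N}-1)\,dr.$$
The optimum is
$$\mathbb E[\mathrm{OPT}\mid a]=\int_0^\infty\Big(\prod_{j=1}^nh(r/w_j)-1\Big)dr\ge M^{i_0-1}\int_0^{w_{i_0}}(h_{\mathcal N}-1)\,dr.$$
If $i_0=1$, the last upper limit may be replaced by $\infty$. Otherwise $|i_0-i^*|=k$. In either case, the difference between the two costs is at most
$$\sum_{j=1}^n\Lambda_j(M+\Xi_j)\,\mathbf 1\{|j-i^*|\ge k\},\qquad\text{where }\ \Xi_j=\int_1^\infty\Big(\prod_{i=j}^nh(rw_j/w_i)-1\Big)dr.\tag{15}$$

Since $\sum_{i\ge j}w_i/w_j\le H_j$, the product in $\Xi_j$ is at most $e^{MH_j}$. Using $\prod x_i-1\le(\prod x_i)\sum(x_i-1)$ for $x_i\ge1$, we get $\Xi_j\le MH_je^{MH_j}$. The variable $H_j$ is independent of $\Lambda_j$, and it has all exponential moments by Campbell's formula. Thus $\mathbb E[\Lambda_j(M+\Xi_j)^2]=O(1)$.

Next, $\Lambda_j\le\sqrt{\Lambda_j\Lambda_{i^*}}$ and $\mathbb E\big[\sqrt{\Lambda_i\Lambda_j}\,\big]=\beta^{|i-j|}$. Therefore
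$$\mathbb E\big[\Lambda_j;\,|j-i^*|\ge k\big]\le\frac{2\beta^k}{1-\beta}.$$
By the Cauchy–Schwarz inequality, the sum in (15) has mean $O(n\beta^{k/2})$. We conclude that
$$v_n(c)\le e^{\gamma c(2k+1)}\big(v_n(0)+O(n\beta^{k/2})\big).$$
Taking $k=\lceil2\ln c/\ln\beta\rceil$ and using (1) gives $v_n(c)-v_n(0)=O(nc\log(1/c))$. ∎
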